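# PCOMP: A Quasi-Polynomial Algorithm for Mixed Complementarity Problems under an ℓ_p Minty Condition, p ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

PCOMP is a deterministic algorithm for Lipschitz continuous mixed complementarity problems that satisfy the Minty condition in the $\ell_p$ norm, for a given real $p\ge 2$. For $p=2$ this condition is pseudo-monotonicity at a solution, under which Billups and Ferris proved that QPCOMP terminates. For each fixed $p\ge2$, PCOMP reaches residual $\epsilon$ in $(nQ)^{O(\log Q)}$ function evaluations and real arithmetic operations. Here $n$ is the dimension, and $Q$ is logarithmic in $n$, $1/\epsilon$, the Lipschitz constant and the distance to a Minty point. In particular, for every fixed real $p>2$, an $\epsilon$-fixed point of an $\ell_p$-nonexpansive map of the cube can be computed in time quasi-polynomial in $n$ and $\log(1/\epsilon)$. Polynomial algorithms are known when $p$ is an even integer. For all other finite $p>2$, including $p=3$, the earlier time bounds known to us are exponential in a power of $n$ or polynomial in $1/\epsilon$.

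## 1 Introduction

This paper extends the global convergence theorem of Billups and Ferris [2] for the mixed complementarity problem (MCP) to a larger class of functions, and bounds the work needed to solve problems in that class.

Let $\mathbb B:=\prod_{i=1}^n[l_i,u_i]$ be a box, with $-\infty\le l_i<u_i\le\infty$, and let $f:\mathbb B\to\mathbb R^n$. Write $\pi$ for the Euclidean projection onto $\mathbb B$, and set

$$H(x):=x-\pi(x-f(x)),\qquad\text{that is,}\qquad H_i(x)=\min(x_i-l_i,\max(x_i-u_i,f_i(x))).$$

The problem MCP$(f,\mathbb B)$ asks for a zero of $H$ in $\mathbb B$. We call $x\in\mathbb B$ an *$\epsilon$-solution* if $\|H(x)\|\le\epsilon$. Equivalently, the merit function $\frac12\|H(x)\|^2$ of [2] is at most $\epsilon^2/2$.

The main result of [2], Theorem 4.1, states that QPCOMP brings this merit function below any tolerance in finitely many iterations. It assumes that $f$ is Lipschitz continuous, continuously differentiable, and pseudo-monotone at a solution $x^*$. The last requirement is now usually called the *Minty condition*:

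$$f(y)^\top(y-x^*)\ge0\qquad\text{for all }y\in\mathbb B.\tag{1}$$

Problems satisfying (1) are by now well understood. Solodov and Svaiter [12] removed the smoothness assumptions, and Dang and Lan [4] bounded the iterations of extragradient methods by a polynomial in $1/\epsilon$. On compact sets, Anagnostides, Farina, Sandholm and Zhang [1] obtained a running time polynomial in $n$ and $\log(1/\epsilon)$. Soleymani, Farina and Jaillet [14] gave a counterpart that uses proximal subproblems.

Condition (1) says that the direction $-f$ does not increase the Euclidean distance to $x^*$. We replace this distance by the $\ell_p$ distance. The resulting class contains the fixed point problem for $\ell_p$-nonexpansive maps of a box, and the strongest earlier results concern that problem.

- Polynomially many *evaluations* suffice for every $p$. This is due to Chen, Li and Yannakakis [3] for $p=\infty$, and to Haslebacher, Lill, Schnider and Weber [10] in general. The work between evaluations in these methods is not known to be efficient.
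- Daskalakis, Farina and Zhang [5] gave a polynomial *time* algorithm when $p$ is an even integer. It uses the fact that $\|y-x^*\|_p^p$ is then a polynomial in $y$.
- Soleymani and Farina [13] gave a quasi-polynomial algorithm for $p=\infty$.

For the remaining exponents, the time bounds reviewed in [5] are either polynomial in $1/\epsilon$ (or in the reciprocal of the contraction gap), or exponential in a power of $n$, as in [6].

Our main result, Theorem 4.1, gives a quasi-polynomial time bound for every fixed real $p\ge2$. It assumes only that $f$ is Lipschitz continuous and that the $\ell_p$ form of (1) holds at one point. The box may be unbounded. With $p=2$, the theorem covers every problem covered by [2, Theorem 4.1]. When $p$ is even, the polynomial bounds of [1, 5] are better than ours in their settings. To our knowledge the bound is new for every other finite $p>2$, even for contractions of the cube. We do not treat $p<2$.

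Section 2 states the assumption and shows that a perturbed problem of the kind used in [2] yields a nonlinear inequality for $x^*$. Section 3 contains the main argument, which turns such inequalities into an estimate of one coordinate of $x^*$. Section 4 presents PCOMP and proves the theorem. Section 5 applies it to fixed points.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm and $e_i$ for the $i$th unit vector. Iteration numbers are superscripts on vectors. Constants implied by $O_p(\cdot)$ depend only on $p$. We work in the real number model, where an *operation* is an arithmetic operation, a comparison, a rounding, a real power, a logarithm, or an evaluation of $f$. Powers other than square roots, and logarithms, are used only to set parameters and scale factors.

## 2 The Basic Idea

Fix a real number $p\ge2$ and define

$$\psi(t):=|t|^{p-2}t,\qquad\text{so that}\qquad\psi'(t)=(p-1)|t|^{p-2}.$$

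For $p=2$ this means $\psi(t)=t$ and $\psi'\equiv1$.

**Assumption 2.1** *There is a point $x^*\in\mathbb B$ such that*

$$\sum_{i=1}^n f_i(y)\,\psi(y_i-x_i^*)\ge0\qquad\text{for all }y\in\mathbb B.\tag{2}$$

The left side of (2) is $f(y)^\top\nabla V(y)$ with $V(y)=\|y-x^*\|_p^p/p$. For $p=2$, it reduces to (1). If $f$ is continuous, then $x^*$ solves the MCP, as one sees by taking $y=x^*+te_i$ and letting $t\to0$.

The assumption holds whenever the MCP has a solution and $f$ is *accretive* in $\ell_p$, meaning that $\sum_i(f_i(y)-f_i(x))\psi(y_i-x_i)\ge0$ for all $x,y\in\mathbb B$. Indeed, at a solution $x^*$ each term $f_i(x^*)\psi(y_i-x_i^*)$ is nonnegative.

Different exponents give different classes, as the next example shows.

**Example 2.2** Let $\mathbb B=[-1,1]^2$ and $f(x)=(\psi(x_2),-\psi(x_1))$. Then $f$ is continuously differentiable, and (2) holds with equality at $x^*=0$.

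The curves $\|x\|_p=r$, $0<r<1$, are periodic orbits of $\dot x=-f(x)$. Any continuously differentiable $V$ with $f^\top\nabla V\ge0$ is nonincreasing along these orbits, and hence constant on each of them. This has two consequences.

First, suppose that $V(y)=\|y-\bar x\|_{p'}^{p'}$ for some $p'\ge2$. Comparing the points $\pm re_i$ gives $\bar x=0$. Comparing $(r,0)$ with $2^{-1/p}(r,r)$ then gives $p'=p$. Thus the assumption fails for every other exponent. In particular, (1) fails if $p>2$.

Second, suppose that $V$ is a nonconstant polynomial. Since $V$ depends only on $\|x\|_p$ near the origin, its derivative in $x_2$ is nonzero at some point $(0,r)$. By the implicit function theorem, the curve $x_2=(r^p-|x_1|^p)^{1/p}$ is infinitely differentiable at $x_1=0$. This forces $p$ to be an even integer. For all other $p$, no polynomial potential of the kind used in [5] is available.

We need the following properties of $\psi$. Put

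$$\alpha:=\begin{cases}p-2&\text{if }2<p<3,\\1&\text{otherwise,}\end{cases}\qquad K:=p^23^p.$$

**Lemma 2.3** *The function $\psi'$ is even and is nondecreasing on $[0,\infty)$. For $s,t\in[-3,3]$,*

$$|\psi(t)|\le K,\qquad0\le\psi'(t)\le K,\qquad|\psi'(s)-\psi'(t)|\le K|s-t|^\alpha.\tag{3}$$

*For all real $s$ and $t$,*

$$(s-t)(\psi(s)-\psi(t))\ge2^{2-p}|s-t|^p.\tag{4}$$

**Proof** The first sentence and the first two bounds in (3) follow from the formulas. The third bound is trivial for $p=2$. It follows from $\big||s|^\alpha-|t|^\alpha\big|\le|s-t|^\alpha$ for $2<p<3$, and from the mean value theorem for $p\ge3$.

Among intervals of length $|s-t|$, the one centered at $0$ gives the smallest integral of $\psi'$. Hence $|\psi(s)-\psi(t)|\ge2\psi(|s-t|/2)$, which is (4). $\square$

Until the proof of Theorem 4.1, we suppose that Assumption 2.1 holds, that $0<\epsilon\le1$, and that numbers $L,R\ge1$ are known with

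$$\|f(x)-f(y)\|\le L\|x-y\|\quad\text{on }\mathbb B,\qquad\|x^0-x^*\|_\infty\le R.\tag{5}$$

Here $x^0$ is the starting point. Define

$$Q:=\log_2\frac{4nLR}{\epsilon},\qquad\sigma:=\frac{\epsilon}{4Ln},\qquad\mu:=\frac{(\sigma/2)^{p-1}}{2n}.\tag{6}$$

As in [2], we obtain information about $x^*$ from the proximal perturbation $f(\cdot)+\lambda(\cdot-c)$ with center $c$. The next lemma is an $\ell_p$ version of the strict separation lemmas in [1, 14].

**Lemma 2.4** *Let $c\in\mathbb R^n$ satisfy $\|c-x^*\|_\infty\le3R$. In $O_p(nQ)$ operations one can find either an $\epsilon$-solution or a vector $g$ with $\|g\|_1=1$ and*

$$\sum_{i=1}^n g_i\,\psi(c_i-x_i^*)\ge\mu.\tag{7}$$

**Proof** Let $\lambda=2L$. The map $y\mapsto\pi(c-f(y)/\lambda)$ is a contraction of $\mathbb B$ with factor $1/2$. Its fixed point $\bar y$ solves the perturbed problem. Put $d:=c-\bar y$.

The vector $v:=\lambda d-f(\bar y)$ is normal to $\mathbb B$ at $\bar y$. Thus $v_i<0$ only if $\bar y_i=l_i$, and $v_i>0$ only if $\bar y_i=u_i$. It follows that $v_i\psi(\bar y_i-x_i^*)\ge0$ for each $i$. Adding (2) gives $\sum_id_i\psi(\bar y_i-x_i^*)\ge0$, and then (4) gives

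$$\sum_i d_i\,\psi(c_i-x_i^*)\ge2^{2-p}\|d\|_\infty^p.\tag{8}$$

The left side of (8) is at most $n\|d\|_\infty(3R)^{p-1}$, so $\|d\|_\infty\le6nR$. Also, $\bar y=\pi(\bar y+\lambda d-f(\bar y))$. Since $\pi$ is nonexpansive, $\|H(\bar y)\|\le\lambda\|d\|$.

Let $\zeta:=\sigma(\sigma/(6R))^{p-1}$, which is at most $\sigma/6$. Iterate the contraction $\lceil\log_2(6n^2R/\zeta)\rceil=O_p(Q)$ times, starting at $\pi(c)$. Since $\|\pi(c)-\bar y\|\le\|d\|$, the result $y$ satisfies $\|y-\bar y\|_1\le\zeta$. If $\|H(y)\|\le\epsilon$, return $y$.

Suppose instead that $\|H(y)\|>\epsilon$. The function $H$ has Lipschitz constant $3L$, and $3L\zeta\le\epsilon/2$. Hence $\lambda\|d\|>\epsilon/2$, and so $\|d\|_\infty>\sigma$. Because $\zeta(3R)^{p-1}=2^{1-p}\sigma^p$, inequality (8) yields

$$\sum_i(c_i-y_i)\,\psi(c_i-x_i^*)\ge2^{1-p}\|d\|_\infty^p.$$

Moreover, $\|c-y\|_1\le n\|d\|_\infty+\zeta\le2n\|d\|_\infty$. Therefore $g:=(c-y)/\|c-y\|_1$ satisfies (7). $\square$

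For $p=2$, inequality (7) is linear in $x^*$, and a cutting plane method finishes the job. For even $p$, it is linear in the coefficients of the polynomials $\psi(\cdot-x_i^*)$, which is the approach of [5]. For other $p$ there are three difficulties.

1. The function $\psi(\cdot-x_i^*)$ has a singularity at an unknown place, and the margin $\mu$ is exponentially small in $Q$. A linear model is accurate enough only on a very small box. We therefore use a hierarchy of boxes. Work on one box produces a single inequality with a larger margin, which permits a linear model on a larger box.

2. Gaining margin requires $\psi'$ to be positive, but for $p>2$ it vanishes when a coordinate equals $x_i^*$. We therefore allow each inequality a small slack. The slack matters only near such a coordinate, and in that event we will be able to tell which coordinate it is and where it lies.

3. This locates only one coordinate, and only roughly. We rescale that coordinate and repeat. By the homogeneity of $\psi$, the rescaled problem has the same form.

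Section 3 deals with the first two points and Section 4 with the third.

## 3 Subproblem Solution

In this section $z\in[-1,1]^k$ is an unknown point and $0<\gamma\le1/4$. A *separator with margin $\gamma$* is a procedure that takes any $t\in[-2,2]^k$ and either halts the whole computation or returns a vector $w$ with

$$\|w\|_1=1,\qquad\sum_{i=1}^k w_i\,\psi(t_i-z_i)\ge\gamma.\tag{9}$$

In our application, halting means that an $\epsilon$-solution has been found. The conclusions of this section apply to runs in which the separator does not halt, and the bounds on work apply to all runs. The goal is to find an index $i$ and a number within $1/2$ of $z_i$.

### 3.1 Deepening a Cut

**Definition 3.1** *Let $r>0$ and $\eta\ge0$. An $(r,\eta)$-cut at $t$ is a pair $(w,m)\in\mathbb R^k\times\mathbb R^k$ such that $|w_i|\le m_i$ for all $i$, $\sum_im_i=1$, and*

$$\sum_i w_i\,\psi(t_i-z_i)\ \ge\ r\sum_i m_i\big(\psi'(t_i-z_i)-\eta\big).\tag{10}$$

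*We call $r$ the depth and $\eta$ the slack.*

The right side of (10) may be negative, and $w$ may be zero. A cut with $w=0$ says that some $\psi'(t_i-z_i)$ is small, so it still carries information about $z$.

The next procedure increases the depth at a small cost in slack. Its data are numbers $r,s,\eta,\beta$ and a point $t$ satisfying

$$0<r\le s\le1,\qquad0\le\eta\le1,\qquad0<\beta\le1,\qquad2Ks^{1+\alpha}\le\beta r,\qquad\|t\|_\infty\le2-s.\tag{11}$$

It may request an $(r,\eta)$-cut at any point $t+d$ with $\|d\|_\infty\le s$.

The procedure searches over linear models $\xi=(b,D)\in\mathbb R^k\times\mathbb R^k$. The true model $\xi^*$ is given by

$$b_i^*:=\psi(t_i-z_i),\qquad D_i^*:=\psi'(t_i-z_i).$$

By (3), it lies in the box $\Omega:=[-K,K]^k\times[0,K]^k$. Applying the ellipsoid method to the coefficients of a separable map, and then passing to a dual solution, follows [5] and the "ellipsoid against hope" method of [11].

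We use two standard facts about the ellipsoid method [7, 8].

- In dimension $N\ge2$, a central cut replaces the current ellipsoid by one that contains the retained half. The volume is multiplied by at most $e^{-1/(2N+2)}$, at a cost of $O(N^2)$ operations.
- Suppose that values and supergradients of a concave function on a product of simplices are available, and that the function varies by at most $\Delta$. A feasible point within $\beta$ of the maximum can be found in a number of steps polynomial in the dimension and in $\log(2+\Delta/\beta)$.

**Algorithm DEEPEN**

**Step 1** [Initialization] Start with the ball of radius $R_0:=(K+1)\sqrt{2k}$ about $0$ in $\mathbb R^{2k}$. Set

$$T:=1+\Big\lfloor2k(4k+2)\ln\frac{6R_0}{\beta r}\Big\rfloor.$$

**Step 2** [Cutting planes] Make $T$ central cuts. Let $\xi^j=(b^j,D^j)$ be the center at iteration $j$.

- **Step 2a** If $\xi^j$ violates one of the $2k$ linear inequalities
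$$\pm b_i\le s(D_i-\eta-2\beta),\tag{12}$$
cut parallel to that inequality, keeping the half that contains its solutions.

- **Step 2b** Otherwise set $d^j_i:=-b_i^j/D_i^j$, and request an $(r,\eta)$-cut $(w^j,m^j)$ at $t+d^j$. Define the affine function
$$\Lambda_j(\xi):=\frac1r\sum_iw_i^j(b_i+D_id_i^j)-\sum_im_i^j(D_i-\eta-\beta).$$
Keep the half on which $\Lambda_j(\xi)\ge\Lambda_j(\xi^j)$.

**Step 3** [Aggregation] Let $\mathcal J$ be the set of iterations that used Step 2b. Let $\mathcal W$ be the set of triples $\omega=(w,m,\nu)$, with $\nu\in\mathbb R^{\mathcal J}$, such that

$$|w_i|\le m_i,\qquad\sum_im_i=1,\qquad\nu\ge0,\qquad\sum_{j\in\mathcal J}\nu_j\le2K/\beta.$$

Define

$$\Phi(\omega,\xi):=\frac1s\sum_iw_ib_i-\sum_im_i(D_i-\eta-3\beta)-\sum_{j\in\mathcal J}\nu_j\Lambda_j(\xi).$$

Find $\omega\in\mathcal W$ that maximizes $\Psi(\omega):=\min_{\xi\in\Omega}\Phi(\omega,\xi)$ to within $\beta$. Return $(w,m)$.

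Step 2b is well defined. By (12), $D_i^j\ge\eta+2\beta>0$ and $|d_i^j|\le s$. Also, $\Lambda_j$ is not constant, because its linear part is nonzero in $b$ if $w^j\ne0$, and nonzero in $D$ if $w^j=0$.

We first show that each $\Lambda_j$ separates the true model from the current center.

**Lemma 3.2** *For each $j\in\mathcal J$, we have $\Lambda_j(\xi^*)\ge0$ and $\Lambda_j(\xi^j)\le-\beta$.*

**Proof** Write $d=d^j$. By (3),

$$|\psi(t_i+d_i-z_i)-b_i^*-D_i^*d_i|\le Ks^{1+\alpha},\qquad|\psi'(t_i+d_i-z_i)-D_i^*|\le Ks^\alpha.$$

Substitute these bounds into (10) at the point $t+d$, and divide by $r$. Since $\|w^j\|_1\le\sum_im_i^j=1$,

$$\frac1r\sum_iw_i^j(b_i^*+D_i^*d_i)\ \ge\ \sum_im_i^j(D_i^*-\eta)-\frac{Ks^{1+\alpha}}r-Ks^\alpha.$$

By (11), the two error terms add up to at most $2Ks^{1+\alpha}/r\le\beta$. This proves the first claim.

At $\xi^j$ the first sum in $\Lambda_j$ vanishes, and $D_i^j-\eta-\beta\ge\beta$ for all $i$. This proves the second. $\square$

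**Lemma 3.3** *Every $\xi=(b,D)\in\Omega$ satisfies at least one of the following:*

1. *$|b_i|\ge s(D_i-\eta-3\beta)$ for some $i$;*
2. *$\Lambda_j(\xi)<-\beta/2$ for some $j\in\mathcal J$.*

**Proof** Suppose that $\xi$ satisfies neither. Put $h:=\beta r/6$, and let $\xi'=(b',D')$ be any point with $\|\xi'-\xi\|\le h$. Then $\xi'$ lies in the initial ball.

Since $(1+s)h\le\beta s$, we have for every $i$

$$|b_i'|<s(D_i'+h-\eta-3\beta)+h\le s(D_i'-\eta-2\beta).$$

Thus $\xi'$ survives every cut made in Step 2a. For $j\in\mathcal J$,

$$|\Lambda_j(\xi')-\Lambda_j(\xi)|\le\frac{(1+s)h}r+h\le\frac{3h}r=\frac\beta2.$$

Hence $\Lambda_j(\xi')\ge-\beta\ge\Lambda_j(\xi^j)$, and $\xi'$ also survives every cut made in Step 2b.

The final ellipsoid therefore contains a ball of radius $h$. Comparing volumes gives $(h/R_0)^{2k}\le e^{-T/(4k+2)}$, contrary to the choice of $T$. $\square$

**Proposition 3.4** *Under (11), DEEPEN returns an $(s,\eta+4\beta)$-cut at $t$. It makes at most $T=O\big(k^2\log(kK/(\beta r))\big)$ requests, and uses a number of further operations polynomial in $T$.*

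**Proof** We claim that $\max_{\omega\in\mathcal W}\Phi(\omega,\xi)\ge0$ for each $\xi\in\Omega$.

In case 1 of Lemma 3.3, take $m=e_i$ and $\nu=0$, and take $w=\pm e_i$ with $w_ib_i=|b_i|$. Then $\Phi\ge0$.

In case 2, take $w=0$, $m=e_1$ and $\nu=(2K/\beta)e_j$. The second term of $\Phi$ contributes at least $-K$ and the third at least $K$. This proves the claim.

The sets $\mathcal W$ and $\Omega$ are polytopes, and $\Phi$ is affine in each argument. By the minimax theorem, $\max_{\mathcal W}\Psi\ge0$. The point found in Step 3 thus satisfies $\Phi(\omega,\xi^*)\ge-\beta$. Since $\nu\ge0$ and $\Lambda_j(\xi^*)\ge0$,

$$\frac1s\sum_iw_ib_i^*\ \ge\ \sum_im_i(D_i^*-\eta-4\beta).$$

This is (10) with depth $s$ and slack $\eta+4\beta$.

It remains to bound the cost of Step 3. The substitution $w=m^+-m^-$, $m=m^++m^-$, with $m^\pm\ge0$, parametrizes $\mathcal W$ by a product of two simplices. The function $\Psi$ is concave. The minimum that defines it is attained at a vertex of $\Omega$, which is read off from the signs of the coefficients of $\xi$. This gives both a value and a supergradient. Finally, $|\Phi|=O(K^2/(\beta r))$ on $\mathcal W\times\Omega$. The second fact about the ellipsoid method gives the stated cost. $\square$

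### 3.2 Locating One Coordinate

Condition (11) allows the depth to grow from $r$ to roughly $r^{1/(1+\alpha)}$, while the slack grows only by an additive amount. A number of levels of order $\log\log(1/\gamma)$ is therefore enough. Set

$$J:=\big\lceil\log_{1+\alpha}\log_2(K/\gamma)\big\rceil,\qquad\bar\eta:=\frac{2^{-p-1}}k,\qquad\beta:=\frac{\bar\eta}{4J},\qquad\bar s:=\Big(\frac\beta{2K}\Big)^{1/\alpha},$$

and

$$r_j:=\bar s\,(\gamma/K)^{(1+\alpha)^{-j}},\qquad j=0,\dots,J.$$

These definitions give

$$r_0\le\gamma/K,\qquad r_0\le\dots\le r_J\le\bar s,\qquad r_J\ge\bar s/2,\qquad2Kr_j^{1+\alpha}=\beta r_{j-1},\qquad J\bar s\le1.\tag{13}$$

Define procedures $\mathcal C_0,\dots,\mathcal C_J$ recursively. The procedure $\mathcal C_0$ calls the separator and returns $(w,m)$ with $m_i=|w_i|$. For $j\ge1$, the procedure $\mathcal C_j$ runs DEEPEN with $r=r_{j-1}$, $s=r_j$ and $\eta=4(j-1)\beta$, and answers its requests with $\mathcal C_{j-1}$.

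**Lemma 3.5** *If $\|t\|_\infty\le2-j\bar s$, then $\mathcal C_j$ returns an $(r_j,4j\beta)$-cut at $t$. In particular, $\mathcal C_J$ returns an $(r_J,\bar\eta)$-cut at every $t\in[-1,1]^k$.*

**Proof** For $j=0$, the right side of (10) is at most $r_0K\le\gamma$, so (9) suffices.

For $j\ge1$, the relations (13) give (11), and every request is made at a point of max norm at most $2-(j-1)\bar s$. The result follows by induction from Proposition 3.4. $\square$

Cuts of depth $r_J$ are deep enough for a simple descent method.

**Algorithm LOCATE**

**Step 1** [Initialization] Set $t^0:=0$, $\tau:=r_J\bar\eta/K$ and $N:=\lceil2kK/(r_J\bar\eta)^2\rceil$.

**Step 2** [Descent] For $j=0,\dots,N-1$, obtain $(w^j,m^j)$ from $\mathcal C_J$ at $t^j$. Let $t^{j+1}$ be the projection of $t^j-\tau w^j$ onto $[-1,1]^k$.

**Step 3** [Selection] Choose $i$ to maximize $\sum_jm_i^j$. Let $\hat t$ be a median of the numbers $t_i^0,\dots,t_i^{N-1}$ with weights $m_i^0,\dots,m_i^{N-1}$. Return $(i,\hat t)$.

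**Theorem 3.6** *Let $q:=\log_2(1/\gamma)$. LOCATE uses at most $(kq)^{O_p(\log q)}$ separator calls and other operations. Unless the separator halts, its output satisfies $|\hat t-z_i|<1/2$.*

**Proof** Let $U(t):=\frac1p\sum_i|t_i-z_i|^p$. Then $U\ge0$ and $U(0)\le k$. Projection onto $[-1,1]^k$ does not increase $U$, because it moves no coordinate away from $z_i$. Using $\psi'\le K$, $\|w^j\|\le1$, $\tau\le1$ and Lemma 3.5, we obtain

$$\begin{aligned}U(t^{j+1})&\le U(t^j)-\tau\sum_iw_i^j\psi(t_i^j-z_i)+\tfrac12K\tau^2\\&\le U(t^j)-\tau r_J\sum_im_i^j\big(\psi'(t_i^j-z_i)-\bar\eta\big)+\tfrac12K\tau^2.\end{aligned}$$

Sum over $j$ and divide by $N\tau r_J$. This gives

$$\frac1N\sum_j\sum_im_i^j\,\psi'(t_i^j-z_i)\ \le\ \bar\eta+\frac{K\tau}{2r_J}+\frac k{N\tau r_J}\ \le\ 2\bar\eta.\tag{14}$$

Every term on the left is nonnegative. The index chosen in Step 3 has total weight $\sum_jm_i^j\ge N/k$. At least half of this weight lies at or above $\hat t$, and at least half lies at or below it. On one of these two sides, $|t_i^j-z_i|\ge|\hat t-z_i|$. Keeping only those terms in (14) gives

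$$\psi'(\hat t-z_i)\le4k\bar\eta=2^{1-p}<(p-1)2^{2-p}=\psi'(1/2).$$

By Lemma 2.3, $|\hat t-z_i|<1/2$. (For $p=2$ the last display is impossible, so the separator must have halted.)

For the cost, note that $q\ge2$ and $J=O_p(\log q)$. By (13), $1/\beta$, $1/r_J$ and $N$ are all at most $(kq)^{O_p(1)}$. Also, $\log(1/r_0)=O_p(q+\log k)$. By Proposition 3.4, each run of DEEPEN makes at most $(kq)^{O_p(1)}$ requests and other operations. The recursion has depth $J$, so the total is $(kq)^{O_p(J)}$. $\square$

## 4 The PCOMP Algorithm

PCOMP keeps a center $a$ and radii $\rho_i$ such that

$$|a_i-x_i^*|\le\rho_i\le R,\qquad i=1,\dots,n.\tag{15}$$

Each call of LOCATE halves one radius. We do not control which one, so a coordinate is withdrawn from LOCATE once its radius is very small. With $\sigma$ and $\mu$ as in (6), set

$$\delta:=\frac\sigma{8n},\qquad\gamma:=(\delta/R)^{p-1}.$$

Then $\delta^{p-1}\le\mu/2$ and $\gamma\le1/4$.

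**Algorithm PCOMP**

**Step 1** [Initialization] Given $p$, $x^0$, $\epsilon$, $L$ and $R$, set $a:=x^0$ and $\rho_i:=R$ for all $i$.

**Step 2** [Active coordinates] Let $A:=\{i:\rho_i>\delta\}$. If $A$ is empty, apply the procedure of Lemma 2.4 at $c=a$ and stop.

**Step 3** [Locate a coordinate] Run LOCATE on the coordinates in $A$, with margin $\gamma$. Answer a separator call at $t\in[-2,2]^A$ as follows.

- **Step 3a** Set $c_i:=a_i+\rho_it_i$ for $i\in A$, and $c_i:=a_i$ for $i\notin A$.
- **Step 3b** Apply the procedure of Lemma 2.4 at $c$. If it finds an $\epsilon$-solution, stop and return that point.
- **Step 3c** Otherwise set $v_i:=g_i\rho_i^{p-1}$ for $i\in A$, and answer with $w:=v/\|v\|_1$.

**Step 4** [Update] If LOCATE returns $(i,\hat t)$, replace $a_i$ by $a_i+\rho_i\hat t$, and then $\rho_i$ by $\rho_i/2$. Go to Step 2.

When $L$ and $R$ are not known, we run PCOMP with $L=R=2^{2^h}$ for $h=1,2,\dots$ until an $\epsilon$-solution is found. A run is abandoned if a normalization would divide by zero.

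**Theorem 4.1** *Fix a real number $p\ge2$. Let $f$ be Lipschitz continuous on the box $\mathbb B$, and let Assumption 2.1 hold for this $p$. Let $0<\epsilon\le1$, let $L,R\ge1$ satisfy (5), and put $Q=\log_2(4nLR/\epsilon)$. Then PCOMP returns a point $x\in\mathbb B$ with $\|H(x)\|\le\epsilon$ after at most*

$$(nQ)^{C_p\log_2Q}$$

*operations, where $C_p$ depends only on $p$. The algorithm evaluates $f$ only on $\mathbb B$ and uses no derivatives. A bound of the same form holds when $L$ and $R$ are not given.*

The proof rests on two lemmas. The first shows that rescaling preserves the form of the subproblem, and the second shows that the algorithm cannot run out of coordinates without succeeding.

**Lemma 4.2** *Suppose that (15) holds and $A$ is not empty. Then Steps 3a–3c form a separator with margin $\gamma$ for the point $z\in[-1,1]^A$ given by $z_i:=(x_i^*-a_i)/\rho_i$.*

**Proof** By (15), $\|c-x^*\|_\infty\le3R$, so Lemma 2.4 applies. Suppose that it returns $g$.

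For $i\notin A$ we have $|c_i-x_i^*|\le\delta$. These coordinates contribute at most $\delta^{p-1}\le\mu/2$ to the sum in (7). For $i\in A$, homogeneity gives $\psi(c_i-x_i^*)=\rho_i^{p-1}\psi(t_i-z_i)$. Hence

$$\sum_{i\in A}v_i\,\psi(t_i-z_i)\ge\mu/2\ge\delta^{p-1}.$$

In particular $v\ne0$. Since $\|v\|_1\le R^{p-1}$, division by $\|v\|_1$ gives (9). $\square$

**Lemma 4.3** *Condition (15) holds throughout the algorithm. If the algorithm stops in Step 2, it returns an $\epsilon$-solution.*

**Proof** Condition (15) holds initially by (5). By Lemma 4.2 and Theorem 3.6, the pair used in Step 4 satisfies

$$|a_i+\rho_i\hat t-x_i^*|=\rho_i|\hat t-z_i|<\rho_i/2.$$

So the update preserves (15).

If $A$ is empty, then $\|a-x^*\|_\infty\le\delta$. A vector $g$ satisfying (7) at $c=a$ would give $\mu\le\delta^{p-1}\le\mu/2$. The procedure of Lemma 2.4 must therefore return an $\epsilon$-solution. $\square$

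**Proof** (of Theorem 4.1) We have $\log_2(R/\delta)=\log_2(32n^2LR/\epsilon)\le2Q+1$ and $Q\ge2$. Each radius is therefore halved at most $3Q$ times, and Step 3 is executed at most $3nQ$ times. By Lemma 4.3, the algorithm ends with an $\epsilon$-solution.

In each call of LOCATE, $k\le n$ and $q=\log_2(1/\gamma)\le3pQ$. Each separator call costs $O_p(nQ)$ operations by Lem 2.4. Theorem 3.6 now gives the stated bound. All evaluations of $f$ occur in Lemma 2.4, at points of $\mathbb B$.

Now suppose that $L$ and $R$ are not given. The length of every loop is bounded in terms of the parameters supplied. A run with incorrect parameters therefore obeys the operation bound for those parameters. It cannot return an incorrect answer, because every point returned has passed the test $\|H(x)\|\le\epsilon$.

The first $h$ with $2^{2^h}\ge\max(L,R)$ satisfies $2^h\le2Q$. Its run succeeds, and its value of $Q$ is at most five times the true one. There are $O(\log Q)$ earlier runs, each with a smaller value. Their cost is absorbed by increasing $C_p$. $\square$

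## 5 Application to Fixed Points

**Corollary 5.1** *Fix a real number $p\ge2$. Let $F:[0,1]^n\to[0,1]^n$ satisfy $\|F(x)-F(y)\|_p\le\|x-y\|_p$, and let $0<\epsilon\le1$.*

1. *A point $x$ with $\|x-F(x)\|_p\le\epsilon$ can be computed deterministically in $(nQ)^{O_p(\log Q)}$ operations, including evaluations of $F$, where $Q=\log_2(4n/\epsilon)$.*

2. *If $F$ is an $\ell_p$-contraction with factor $1-\kappa$, for a given $\kappa\in(0,1]$, then a point within $\ell_p$ distance $\epsilon$ of its fixed point can be computed within the same bound, with $Q=\log_2(4n/(\kappa\epsilon))$.*

**Proof** Take $\mathbb B=[0,1]^n$ and $f(x)=x-F(x)$. Since $F(x)\in\mathbb B$, we have $H(x)=x-F(x)$. Let $x^*$ be a fixed point, which exists by Brouwer's theorem. By Hölder's inequality,

$$\begin{aligned}\sum_if_i(y)\psi(y_i-x_i^*)&=\|y-x^*\|_p^p-\sum_i(F_i(y)-x_i^*)\psi(y_i-x_i^*)\\&\ge\|y-x^*\|_p^p-\|F(y)-x^*\|_p\,\|y-x^*\|_p^{p-1}\ \ge\ 0.\end{aligned}$$

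Thus Assumption 2.1 holds. The inequalities $\|\cdot\|_p\le\|\cdot\|\le\sqrt n\,\|\cdot\|_p$ show that (5) holds with $L=2\sqrt n$, $R=1$ and $x^0=0$. Part 1 now follows from Theorem 4.1.

For a contraction, $\|x-x^*\|_p\le\|x-F(x)\|_p/\kappa$. Part 2 follows by applying part 1 with tolerance $\kappa\epsilon$. $\square$

For example, consider an $\ell_3$-contraction of the cube with factor $1-2^{-n}$. Its fixed point can be approximated to within $2^{-n}$ in $n^{O(\log n)}$ operations.

## 6 Conclusions

The Euclidean norm in the convergence assumption of [2] can be replaced by any $\ell_p$ norm with $2\le p<\infty$. For fixed $p$, the resulting problems are solvable in time quasi-polynomial in the dimension and the number of digits required. The proof does not need the potential $\|y-x^*\|_p^p$ to be a polynomial. It uses the Hölder continuity of $\psi'$ to deepen cuts, the fact that $\psi'$ is small only near $0$ to locate a coordinate, and the homogeneity of $\psi$ to repeat the process.

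The result is a complexity bound, and we have not tested the algorithm numerically. The constant $C_p$ given by the proof grows without bound as $p\downarrow2$ and as $p\to\infty$.

Two questions remain. We do not know whether a polynomial bound holds when $p$ is not even. We also have no such result for $1\le p<2$, where the continuity of $\psi'$ fails and with it Lemma 3.2. The case $p=1$ is of particular interest, since the ARRIVAL problem reduces to $\ell_1$-contraction [9].

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition", arXiv:2504.03432 (2025).

[2] S. C. Billups and M. C. Ferris, "QPCOMP: A quadratic programming based solver for mixed complementarity problems", *Mathematical Programming* 76 (1997) 533–562.

[3] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries", in: *Proceedings of STOC* (2024).

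[4] C. D. Dang and G. Lan, "On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators", *Computational Optimization and Applications* 60 (2015) 277–310.

[5] C. Daskalakis, G. Farina and B. H. Zhang, "Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$", arXiv:2607.23863 (2026).

[6] J. Fearnley, S. Gordon, R. Mehta and R. Savani, "Unique end of potential line", *Journal of Computer and System Sciences* 114 (2020) 1–35.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).

[8] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization* (SIAM, Philadelphia, 2001).

[9] S. Haslebacher, "ARRIVAL: Recursive framework and $\ell_1$-contraction", in: *Proceedings of ICALP* (2025).

[10] S. Haslebacher, J. Lill, P. Schnider and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions", in: *Proceedings of FOCS* (2025).

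[11] C. H. Papadimitriou and T. Roughgarden, "Computing correlated equilibria in multi-player games", *Journal of the ACM* 55 (2008), Article 14.

[12] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems", *SIAM Journal on Control and Optimization* 37 (1999) 765–776.

[13] A. Soleymani and G. Farina, "A quasipolynomial algorithm for $\ell_\infty$ contractions", arXiv:2610.30122 (2026).

[14] A. Soleymani, G. Farina and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions", arXiv:2611.11691 (2026).
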